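# Weight Age Determines the Cost of Adaptive Pruning in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive pruning lets federated learning (FL) run on small devices by repeatedly removing weights from a shared sparse model and adding others back. The convergence theorem of Jiang et al. for PruneFL charges each reconfiguration the norm of the removed weights times a Lipschitz constant. We show that the cost is quadratic: removing a weight of value $x$ that was added back $a$ iterations earlier costs $x^2\max\{\beta,1/(\eta a)\}$, where $\beta$ is the smoothness constant and $\eta$ the learning rate. This holds for every adaptive choice of masks, needs no Lipschitz assumption, and is attained by PruneFL's own selection rule. We also show that age has no effect on the bounds for the risk and for the gradient of long-lived weights. If the squared norm removed at the $r$-th reconfiguration decays as $r^{-\gamma}$, the earlier theorem gives the rate $K^{-\min\{\gamma/4,1/2\}}$ at best after $K$ iterations. We prove that the exact worst-case exponent is $\min\{\gamma/3,1/2\}$, and that it becomes $\min\{\gamma/2,1/2\}$ if regrown weights get a grace period.

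## I. Introduction

Federated learning trains one model on data held by many clients, which often have little memory, computing power and bandwidth. PruneFL, proposed by Jiang et al. [1], reduces their load by running federated averaging (FedAvg) [2] on a sparse model. From time to time the server *reconfigures* the model, discarding some weights and restarting others from zero.

The main theorem of [1] bounds the gradient on the active weights by the usual FedAvg terms plus a penalty for reconfiguration. The penalty treats pruning as an arbitrary perturbation. Pruning is more special than that, because a weight can only be removed after a period in which it was being trained. This leads to the question: *how much does reconfiguration really slow down convergence?* Our contributions are as follows.

**A second-order bound.** We replace the penalty by a sum of squares of the removed weights, each weighted according to its age (Theorem 1). The result implies the theorem of [1] up to an absolute constant and does not need its Lipschitz assumption.

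**Long-lived weights.** However quickly other weights are added and removed, the risk and the gradient on long-lived weights depend on pruning only through the plain sum of squares (Theorem 2).

**Exact rates.** We prove a matching lower bound that holds at every iteration (Theorem 3), and obtain the optimal exponents for polynomial pruning schedules (Corollary 1).

**The full gradient.** With a modified importance measure, the guarantee extends to the full gradient, measured against running time (Theorem 4).

## II. Related Work

**Convergence with pruning.** The closest result is [1, Theorem 2], restated in (3) below. The later analysis of FedDIP [3] also uses a Lipschitz constant and a first-order penalty. Quadratic error terms appear in the work of Lin et al. [4] and Zhou et al. [5], but those methods maintain a dense model. Their error measures the whole masked part of that model, and need not vanish at fixed sparsity. The framework of Mohtashami et al. [6] likewise retains the masked values. Analyses of hard thresholding [7], [8] do discard weights, under restricted convexity or Polyak–Łojasiewicz-type conditions that we do not assume. Without pruning, our bounds reduce to the standard nonconvex guarantee for FedAvg; see, e.g., [9].

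**Young weights.** Experiments show that sparse training suffers when the mask changes too often [10], [11]. Continual backpropagation shields new units until they reach a maturity threshold [12], and Xiao et al. [13] study the local instability caused by regrown weights. The idea of protecting young weights is therefore not ours. We determine what it gains in the worst case.

**Novelty of our work.** To our knowledge, the age-dependent bound, the result on long-lived weights and the exact exponents are new. The proofs use familiar tools: virtual iterates [14], [15], descent with biased gradients [16], and time windows from stochastic approximation [17]. The new ingredient is a pair of virtual sequences that look into the future of each coordinate and remove its pruning jumps.

**Roadmap.** Section III fixes the model, Section IV states the results, and Section V concludes. The proofs are in the Appendix.

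## III. Preliminaries

**Federated learning.** There are $N$ clients with risks $F_n:\mathbb R^d\to\mathbb R$ and weights $p_n>0$ summing to one. The global risk is $F=\sum_np_nF_n$, and $\alpha=\sum_np_n^2$. All clients share a mask $\mathbf m(k)\in\{0,1\}^d$. Weight $j$ is *active* in iteration $k$ if $m_j(k)=1$.

The clients start from a common point $\mathbf w'_n(0)=\mathbf w(0)$ supported on $\mathbf m(0)$. For $k=0,\dots,K-1$ they compute
$$\mathbf w_n(k+1)=\mathbf w_n'(k)-\eta\,\mathbf g_n(\mathbf w'_n(k))\odot\mathbf m(k),$$
where $\mathbf g_n$ is a stochastic gradient and $\odot$ is the entrywise product. Put $\mathbf w(k)=\sum_np_n\mathbf w_n(k)$ and $\mathbf w'(k)=\mathbf w(k)\odot\mathbf m(k)$.

A round has $I$ iterations. If $I$ divides $k$, the server chooses $\mathbf m(k)$ and all clients set $\mathbf w'_n(k)=\mathbf w'(k)$. Otherwise $\mathbf m(k)=\mathbf m(k-1)$ and $\mathbf w_n'(k)=\mathbf w_n(k)$. The server's choice may be randomized and may depend on the entire past. We set $\mathbf m(K)=\mathbf m(K-1)$.

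**Model pruning.** The part removed in iteration $k$ is $\mathbf e(k)=\mathbf w(k)-\mathbf w'(k)$, so $\mathbf e(0)=\mathbf e(K)=0$. If weight $j$ is pruned at $k$, its *age* $a_j(k)$ is the number of consecutive iterations just before $k$ in which it was active. If it has been active since iteration $0$, we set $a_j(k)=\infty$.

PruneFL chooses masks as follows. The importance $\zeta_j$ is the $p$-weighted mean over clients of the squared $j$-th stochastic gradient entry, averaged since the last reconfiguration. A round with active set $\mathcal M$ takes time $T(\mathcal M)=c+\sum_{j\in\mathcal M}t_j$, where we take $c,t_j>0$. Given a set $\overline{\mathcal P}$ of protected weights, the server solves
$$\max_{\mathcal M\supseteq\overline{\mathcal P}}\ \frac{\sum_{j\in\mathcal M}\zeta_j}{T(\mathcal M)}.\tag{1}$$

## IV. Convergence of Adaptive Pruning

### A. Upper Bounds

**Assumption 1.**

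(a) *Smoothness:* each $\nabla F_n$ is $\beta$-Lipschitz, and $F^*=\inf F>-\infty$.

(b) *Noise:* given the past and the current mask, the clients' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.

(c) *Bounded divergence:* $\|\nabla F_n(\mathbf w)-\nabla F(\mathbf w)\|\le\epsilon$ for all $n$ and $\mathbf w$.

Let $L\in(0,\infty]$ be a Lipschitz constant of $F$. As in [1], we always require
$$\eta\le\frac1{2\sqrt6\,I\beta}.\tag{2}$$
Write $\Delta=F(\mathbf w(0))-F^*$ and $Q=\sum_k\mathbb E\|\mathbf e(k)\|^2$. Let $V=V_1+V_2$, where
$$V_1=\alpha\eta\beta\sigma^2,\qquad V_2=\eta^2\beta^2\big((1-\alpha)(I-1)\sigma^2+(I-1)^2\epsilon^2\big).$$
Finally, put $\mathcal G(k)=\mathbb E\|\nabla F(\mathbf w'(k))\odot\mathbf m(k)\|^2$. For $L<\infty$, Jiang et al. prove
$$\frac1K\sum_{k<K}\mathcal G(k)\le\frac{2\Delta}{\eta K}+V_1+4\eta^2\beta^2\big((1-\alpha)I\sigma^2+3I^2\epsilon^2\big)+\frac{2L}{\eta K}\sum_{k<K}\mathbb E\|\mathbf e(k)\|.\tag{3}$$

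We define the cost of a reconfiguration by
$$\Pi(k)=\sum_{j\text{ pruned at }k}e_j(k)^2\max\Big\{\beta,\frac1{\eta\,a_j(k)}\Big\}.$$

**Theorem 1.** *Under Assumption 1 and (2), every mask rule satisfies*
$$\frac1K\sum_{k<K}\mathcal G(k)\le\frac{8\Delta}{\eta K}+40V+\frac1{\eta K}\sum_{k<K}\mathbb E\min\big\{4L\|\mathbf e(k)\|,\ 26\,\Pi(k)\big\}.$$
*If $L=\infty$, the minimum is read as $26\,\Pi(k)$.*

As an example, take magnitude pruning without regrowth, with $\|\mathbf w(k)\|\le B$. All ages are infinite, and going from $n$ to $n'$ active weights removes a squared norm of at most $B^2(n-n')/n\le B^2\ln(n/n')$. Any schedule that ends at density $\rho$ therefore has $\sum_k\Pi(k)\le\beta B^2\ln(1/\rho)$. The sum in (3) can be of order $B\sqrt d$ already for $\rho=1/2$, when equal weights are removed one at a time.

Next we locate the extra cost of young weights. A *life* of a weight is a maximal interval of iterations in $[0,K)$ during which it is active. Let $\mathbf m^{\rm long}(k)$ mark the weights for which $k$ belongs to a life of length at least $1/(\eta\beta)$. In particular, it marks every weight that has already been active for that long.

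**Theorem 2.** *Under Assumption 1 and (2), if $\eta\beta K\ge1$, every mask rule satisfies*
$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(\mathbf w'(k))\odot\mathbf m^{\rm long}(k)\|^2\le C\Big(\frac{\Delta+\beta Q}{\eta K}+V\Big),\tag{4}$$
$$\max_{k\le K}\mathbb EF(\mathbf w'(k))-F^*\le C(\Delta+\beta Q+\eta KV),\tag{5}$$
*where $C$ is an absolute constant.*

Neither ages nor $L$ appear on the right. This is special to pruning: arbitrary perturbations of the same norms, applied in one direction within $1/(\eta\beta)$ iterations, can raise a quadratic risk by order $\beta(\sum_k\|\mathbf e(k)\|)^2$.

### B. A Matching Lower Bound

**Theorem 3.** *Fix finite $\beta,L,\Delta,\delta>0$, a noise level $\sigma\in[0,L]$, client weights, $I$, $K$, and $\eta$ satisfying (2). Let $J\ge2$ be a multiple of $I$ with $\eta\beta J\le1$, and let $A$ be a positive multiple of $J$. There is an instance satisfying Assumption 1, with identical convex $L$-Lipschitz client risks and initial gap at most $\Delta$, such that:*

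- *the masks are chosen by (1) every $J$ iterations, for suitable $T$ and protected sets;*
- *$\|\mathbf e(k)\|\le\delta$ for all $k$, and every pruned weight has age at least $A$;*
- *for every $k<K$,*
$$\mathcal G(k)\ge\frac1{96}\min\Big\{L^2,\ \beta\Delta,\ \frac\Delta{\eta K}+V_1+\frac{\delta^2}{\eta J}\max\Big\{\beta,\frac1{\eta A}\Big\}\Big\}.$$

For such runs, the last term of Theorem 1 is at most $26\,\delta^2\max\{\beta,1/(\eta A)\}/(\eta J)$. Theorem 1 is thus tight up to an absolute constant whenever its bound is below the trivial scale $\min\{L^2,\beta\Delta\}$ and the drift term $V_2$ does not dominate. Note that $V_2=0$ for $I=1$.

### C. Pruning Schedules

Suppose that the model is reconfigured every $J$ iterations, and that for some $\gamma>0$,
$$\mathbb E\|\mathbf e(rJ)\|^2\le\delta^2r^{-\gamma}\qquad(r\ge1).\tag{6}$$
The server can enforce (6) through its choice of $\overline{\mathcal P}$. The condition also holds if $\|\mathbf w(k)\|\le B$ and only the smallest fraction $\rho_r\propto r^{-\gamma}$ of the nonzero weights may be pruned, since then $\|\mathbf e(rJ)\|^2\le\rho_rB^2$. (The appendix of [1] uses $\|\mathbf e(rJ)\|\le\rho_rB$. That estimate fails for equal weights, although this does not affect the order of its rate for geometric schedules.)

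Let $K$ be a multiple of $2J$, and let $\overline{\mathcal G}$ be the average of $\mathcal G(k)$ over $K/2\le k<K$.

**Corollary 1.** *Assume (6) and Assumption 1, and let $K\to\infty$ with $\beta,\Delta,\delta,\sigma>0$, $\epsilon$, $\gamma$, $I$, $J\ge2$ and the client weights fixed. For a suitable $\eta=\eta(K)$:*

*(a) Every mask rule has $\overline{\mathcal G}=O(K^{-\min\{\gamma/3,1/2\}})$.*

*(b) If no weight of age below $1/(\eta\beta)$ is pruned, then $\overline{\mathcal G}=O(K^{-\min\{\gamma/2,1/2\}})$, with an extra factor $\sqrt{\log K}$ when $\gamma=1$. The left side of (4) has this rate for every mask rule.*

*In the worst case, no constant learning rate satisfying (2) improves either exponent for $\overline{\mathcal G}$, and no other length of grace period improves the exponent in (b).*

Table I compares the results. Linear speedup means the bound $O(1/\sqrt{NK}+N/K)$ for $p_n=1/N$ and $\eta=\sqrt{N/K}$.

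**Table I. Rates under the schedule (6).**

| Result | Exponent of $1/K$ | Linear speedup |
|---|---|---|
| Bound (3) of [1] | at most $\min\{\gamma/4,1/2\}$ | not obtained for $\gamma<2$ |
| Same algorithm, Corollary 1(a) | $\min\{\gamma/3,1/2\}$, tight | $\gamma\ge3/2$ |
| Grace period, Corollary 1(b) | $\min\{\gamma/2,1/2\}$, tight | $\gamma>1$ |

### D. From the Masked to the Full Gradient

Rule (1) need not make the full gradient small. Take two equally weighted noiseless clients with $I=c=t_1=t_2=1$ and risks $\frac\beta2\|\mathbf w-(0,\epsilon/(2\beta))\|^2\pm\epsilon w_1$. Start at $0$ with only the first weight active. Then $\zeta=(\epsilon^2,\epsilon^2/4)$, so (1) never adds the second weight, and $\|\nabla F\|=\epsilon/2$ forever.

The remedy is to average before squaring and to subtract the noise level. Let $\hat{\mathbf g}$ be the average of $\sum_np_n\mathbf g_n(\mathbf w_n'(k))$ over the preceding $J$ iterations. Uploading it costs the same as uploading $\zeta$. Replace (1) by
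$$\max_{\mathcal M\supseteq\overline{\mathcal P}}\ \frac{\sum_{j\in\mathcal M}\hat g_j^2-\nu}{T(\mathcal M)}.\tag{7}$$
Let $\mathcal M(k)$ be the active set, and put $\theta(k)=T(\mathcal M(k))/T(\{1,\dots,d\})$. In the time model of [1], $K_{\rm d}=\sum_{k=J}^{K-1}\mathbb E\theta(k)$ is the expected running time after the first period, in units of one dense iteration.

**Theorem 4.** *Let Assumption 1 and (2) hold. Reconfigure by (7) every $J$ iterations, where $\frac12\le\eta\beta J\le1$ and $K\ge2J$ is a multiple of $J$. There is an absolute constant $C$ such that, if $\nu\ge CV$,*
$$\frac1{K_{\rm d}}\sum_{k=J}^{K-1}\mathbb E\big[\theta(k)\|\nabla F(\mathbf w'(k))\|^2\big]\le\frac{C(\Delta+\beta Q)}{\eta K_{\rm d}}+2\nu.$$

For $\nu=CV$ and $\beta Q\le\Delta$, this is, up to a constant, the guarantee of dense FedAvg run for the same length of time. The theorem does not bound the size of the selected models.

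## V. Conclusion

Pruning a weight costs its square, multiplied by a factor that decreases with its age until the age reaches $1/(\eta\beta)$. This determines the worst-case convergence exponents of PruneFL with and without a grace period. Our lower bounds concern this family of algorithms with a constant learning rate, and they do not address the drift term $V_2$. Whether a grace period helps on practical FL workloads remains to be tested.

## Appendix: Proofs

### A. Notation and Basic Estimates

Abbreviate $x_k=\mathbf w'(k)$, $x_{n,k}=\mathbf w_n'(k)$, $m_k=\mathbf m(k)$, $e_k=\mathbf e(k)$ and $q_k=m_k\odot\nabla F(x_k)$. Let
$$\xi_{n,k}=\mathbf g_n(x_{n,k})-\nabla F_n(x_{n,k}),\qquad\xi_k=\sum_np_n\xi_{n,k},\qquad b_k=\sum_np_n\big(\nabla F_n(x_{n,k})-\nabla F_n(x_k)\big).$$
Then
$$x_{k+1}=x_k-\eta\,m_k\odot g_k-e_{k+1},\qquad g_k:=\nabla F(x_k)+b_k+\xi_k.\tag{8}$$
Both $\xi_k$ and $m_k\odot\xi_k$ are martingale differences with second moment at most $\alpha\sigma^2$. All iterates have finite second moments, by induction, because gradients grow at most linearly. A subscript $j$ always denotes a coordinate. The symbol $\lesssim$ hides absolute constants.

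The next two lemmas are standard.

**Lemma 1.** *For all $x,v$, we have $\|\nabla F(x)\|^2\le2\beta(F(x)-F^*)$ and*
$$F(x+v)-F^*\le2(F(x)-F^*)+\beta\|v\|^2.\tag{9}$$
*If $m$ is a mask and $D=m\odot D$, then*
$$F(x-\eta D)\le F(x)-\tfrac\eta2\|m\odot\nabla F(x)\|^2+\tfrac\eta2\|D-m\odot\nabla F(x)\|^2.\tag{10}$$

*Proof.* Smoothness gives $F(x+v)\le F(x)+\langle\nabla F(x),v\rangle+\frac\beta2\|v\|^2$. Taking $v=-\nabla F(x)/\beta$ proves the first claim, and Young's inequality then gives (9). For (10), take $v=-\eta D$, use $\eta\beta\le1$, and complete the square. ∎

**Lemma 2.** $\mathbb E\|b_k\|^2\le5V_2$.

*Proof.* Consider a round starting at $k_0$, and let $\Xi$ be the largest value of $\sum_np_n\mathbb E\|x_{n,k}-x_k\|^2$ in it. We have
$$x_{n,k}-x_k=-\eta\,m_{k_0}\odot\sum_{i=k_0}^{k-1}\big(\mathbf g_n(x_{n,i})-g_i\big),$$
with at most $I-1$ summands. Their noise parts $\xi_{n,i}-\xi_i$ are orthogonal in $i$, and
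$$\sum_np_n\mathbb E\|\xi_{n,i}-\xi_i\|^2=\sum_n(p_n-p_n^2)\,\mathbb E\|\xi_{n,i}\|^2\le(1-\alpha)\sigma^2.$$
The other parts are the deviations of $\nabla F_n(x_{n,i})$ from their weighted mean. Their weighted mean square is at most $\sum_np_n\mathbb E\|\nabla F_n(x_{n,i})-\nabla F(x_i)\|^2\le2\beta^2\Xi+2\epsilon^2$. Hence
$$\Xi\le2\eta^2(I-1)(1-\alpha)\sigma^2+4\eta^2(I-1)^2(\beta^2\Xi+\epsilon^2).$$
Since $4\eta^2I^2\beta^2\le1/6$, we obtain $\mathbb E\|b_k\|^2\le\beta^2\Xi\le5V_2$. ∎

### B. Proof of Theorem 1

We spread each pruning jump backward over iterations in which the weight was active. The jump then becomes a gradient bias supported on the mask.

Let $H=\lceil1/(\eta\beta)\rceil$, so that $\eta\beta(H-1)\le1\le\eta\beta H\le5/4$. Call $\tau$ *selected* if $L=\infty$ or $26\Pi(\tau)\le4L\|e_\tau\|$. Put $\tilde e_\tau=e_\tau$ for selected $\tau$ and $\tilde e_\tau=0$ otherwise. Let $\hat e_\tau=e_\tau-\tilde e_\tau$ and $P=\sum_{\tau\text{ selected}}\Pi(\tau)$.

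**Step 1: spreading the jumps.** For each $(\tau,j)$ with $\tilde e_{\tau,j}\ne0$, let $\ell=\min\{a_j(\tau),H\}$. For $\max\{0,\tau-\ell\}\le k<\tau$, set
$$u_{k,j}=\frac{\tilde e_{\tau,j}}{\eta\ell},\qquad v_{k,j}=\frac{k-\tau+\ell}{\ell}\,\tilde e_{\tau,j}.$$
All other entries are zero. Weight $j$ is active throughout this interval and inactive at $\tau$, so the intervals belonging to one weight are disjoint. The definitions give
$$u_k=m_k\odot u_k,\qquad v_{k+1}-v_k=\eta u_k-\tilde e_{k+1},\qquad\beta\|v_k\|\le\|u_k\|.$$
Moreover, $1/(\eta\ell)\le\max\{\beta,1/(\eta a_j(\tau))\}$ and $\|v_k\|^2\le\sum_{k<\tau\le k+H}\|\tilde e_\tau\|^2$. Therefore
$$\eta\sum_k\|u_k\|^2\le P,\qquad\beta\sum_{t=0,H,2H,\dots}\|v_t\|^2\le P.\tag{11}$$
By (8), the sequence $y_k=x_k-v_k$ satisfies $y_{k+1}=y_k-\eta(m_k\odot g_k+u_k)-\hat e_{k+1}$.

**Step 2: the noise.** The point $y_k$ depends on future noise, so we cannot condition on it. Instead we apply the noise of a whole block at once. Let $t<K$ be a multiple of $H$ and $t'=\min\{t+H,K\}$. For $t\le k\le t'$, define
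$$R_k=\sum_{i=k}^{t'-1}m_i\odot\xi_i,\qquad z_k=y_k-\eta R_k.$$
Then $z_{t'}=y_{t'}$ and $\mathbb E\|R_k\|^2\le(t'-t)\alpha\sigma^2$. For the true iterate, $\mathbb E\langle\nabla F(x_t),R_t\rangle=0$. Since $\|\nabla F(y_t)-\nabla F(x_t)\|\le\beta\|v_t\|$, smoothness gives
$$\mathbb EF(z_t)-\mathbb EF(y_t)\le\mathbb E\Big[\eta\beta\|v_t\|\|R_t\|+\tfrac{\beta\eta^2}2\|R_t\|^2\Big]\le\tfrac\beta2\mathbb E\|v_t\|^2+\eta(t'-t)V_1.\tag{12}$$

**Step 3: descent within a block.** With $h_k=m_k\odot b_k+u_k$, we have $z_{k+1}=z_k-\eta(q_k+h_k)-\hat e_{k+1}$. Let $r_k=m_k\odot\nabla F(z_k)-q_k$. By (10) and Young's inequality, on every sample path,
$$\begin{aligned}F(z_{k+1})-F(z_k)&\le-\tfrac\eta2\|q_k+r_k\|^2+\tfrac\eta2\|h_k-r_k\|^2+L\|\hat e_{k+1}\|\\&\le-\tfrac\eta4\|q_k\|^2+\tfrac{3\eta}2\|r_k\|^2+\eta\|h_k\|^2+L\|\hat e_{k+1}\|.\end{aligned}\tag{13}$$
The last term is absent if $L=\infty$. Since $\|r_k\|\le\beta\|v_k\|+\eta\beta\|R_k\|$, Step 1 and Lemma 2 give
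$$\mathbb E\|r_k\|^2\le2\mathbb E\|u_k\|^2+\tfrac52V_1,\qquad\mathbb E\|h_k\|^2\le2\mathbb E\|u_k\|^2+10V_2.$$

**Step 4: summation.** Add (12) and (13) over all blocks. We have $F(y_K)\ge F^*$, and $F(y_0)-F^*\le2\Delta+\beta\|v_0\|^2$ by (9). With (11), this yields
$$\frac\eta4\sum_{k<K}\mathbb E\|q_k\|^2\le2\Delta+\eta K\Big(\frac{19}4V_1+10V_2\Big)+\Big(1+\frac12+5\Big)\mathbb EP+L\sum_k\mathbb E\|\hat e_k\|.$$
Multiplying by $4/(\eta K)$ proves the theorem. ∎

### C. Proof of Theorem 2

Now we erase the short lives and replace the long ones by piecewise linear paths. Let $c_0\in(0,1)$ be a small absolute constant, fixed in Step 4. The constants hidden in $\lesssim$ do not depend on $c_0$. Put $E=\eta KV+\beta Q$.

If $\eta\beta>c_0$, apply (10) with $x=x_k$, $m=m_k$ and $D=m_k\odot g_k+e_{k+1}/\eta$. Here
$$\mathbb E\|D-q_k\|^2\lesssim V_2+\alpha\sigma^2+\mathbb E\|e_{k+1}\|^2/\eta^2.$$
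Since $\alpha\sigma^2\le V/c_0$ and $1/\eta\le\beta/c_0$, summation proves both claims.

So assume $\eta\beta\le c_0$. Set $H=\lfloor c_0/(\eta\beta)\rfloor$ and $\kappa=\eta\beta H$. Then $1\le H\le K$ and $c_0/2\le\kappa\le c_0$.

**Step 1: the virtual sequence.** In this proof, a life is *long* if it has at least $H$ iterations, and *short* otherwise. Let $m_k^\circ$ mark the weights that are in a long life at iteration $k$. Then $m_k^\circ\ge\mathbf m^{\rm long}(k)$ entrywise.

Cut each long life of weight $j$ into consecutive segments $[s,t)$ with $H\le t-s<2H$. On $[s,t]$, let $z_{k,j}$ interpolate linearly between $x_{s,j}$ and $x_{t,j}$. At all other times put $z_{k,j}=0$. Define
$$v_k=x_k-z_k,\qquad G_k=\nabla F(z_k),\qquad D_k=(z_k-z_{k+1})/\eta.$$
Every life $[s,t)$ has $x_{s,j}=0$ unless $s=0$, and $x_{t,j}=0$ unless $t=K$. Thus $z_{k,j}$ changes only during long lives, that is, $D_k=m_k^\circ\odot D_k$.

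**Step 2: pathwise estimates.** For $0\le k\le K$, let $\mathcal W_k=\{i:0\le i<K,\ |i-k|<2H\}$. Define
$$\phi_{k,j}=\max_{\text{intervals }\mathcal I\subseteq\mathcal W_k}\Big|\sum_{i\in\mathcal I}(g_{i,j}-G_{k,j})\Big|,\qquad\psi_k=\eta\|\phi_k\|+\Big(\sum_{i\in\mathcal W_k}\|e_i\|^2\Big)^{1/2}.$$
We claim that
$$\|D_k-m_k^\circ\odot G_k\|\le\frac{\psi_k}{\eta H}\quad(k<K),\tag{14}$$
$$\|v_k\|\le\psi_k+\eta H\|G_k\|\,\mathbf 1\{k<H\text{ or }k>K-H\}\quad(k\le K).\tag{15}$$

Let $k$ lie in a segment $[s,t)$ of weight $j$, of length $\ell$. The segment is contained in $\mathcal W_k$, and either $t\in\mathcal W_k$ or $t=K$, in which case $e_t=0$. By (8),
$$D_{k,j}-G_{k,j}=\frac1\ell\sum_{i=s}^{t-1}(g_{i,j}-G_{k,j})+\frac{e_{t,j}}{\eta\ell}.$$
As $\ell\ge H$, this proves (14). With $\omega=(k-s)/\ell$, we also have
$$v_{k,j}=-(1-\omega)\eta\sum_{i=s}^{k-1}g_{i,j}+\omega\eta\sum_{i=k}^{t-1}g_{i,j}+\omega e_{t,j}.$$
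Because $(1-\omega)(k-s)=\omega(t-k)$, we may subtract $G_{k,j}$ from every $g_{i,j}$ here. Hence $|v_{k,j}|\le\eta\phi_{k,j}+|e_{t,j}|$. The same computation applies to a short life $[s,t)$ with $s>0$ and $t<K$, since $z_{k,j}=0$ interpolates its two zero endpoint values.

It remains to treat short lives that touch the boundary. None touches both ends, since $H\le K$.

- If $s=0$, then $v_{k,j}=x_{k,j}=\eta\sum_{i=k}^{t-1}g_{i,j}+e_{t,j}$ for $k<t<H$.
- If $t=K$, then $v_{k,j}=x_{k,j}=-\eta\sum_{i=s}^{k-1}g_{i,j}$ for $K-H<s\le k\le K$.

In both cases $|v_{k,j}|\le\eta\phi_{k,j}+|e_{t,j}|+\eta H|G_{k,j}|$. All remaining entries of $v_k$ vanish, so (15) holds.

**Step 3: moment estimates.** Define the finite quantities
$$\Phi=\max_{k\le K}\mathbb EF(z_k)-F^*,\qquad W=\eta\sum_{k<K}\mathbb E\|m_k^\circ\odot G_k\|^2,$$
$$\Psi=\beta\max_{k\le K}\mathbb E\psi_k^2+\frac\beta H\sum_{k\le K}\mathbb E\psi_k^2,\qquad U=\beta\max_{k\le K}\mathbb E\|v_k\|^2+\frac\beta H\sum_{k\le K}\mathbb E\|v_k\|^2.$$
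The indicator in (15) is nonzero for at most $2H$ indices, and $\mathbb E\|G_k\|^2\le2\beta\Phi$ by Lemma 1. So (15) and (14) give
$$U\lesssim\Psi+\kappa^2\Phi,\qquad\eta\sum_{k<K}\mathbb E\|D_k\|^2\lesssim W+\Psi/\kappa.\tag{16}$$
Apply (10) along $z_k$, use (14), and bound $F(z_0)$ by (9). This gives
$$\Phi+W\lesssim\Delta+U+\Psi/\kappa.\tag{17}$$

To bound $\Psi$, write $g_i-G_k=(\nabla F(x_i)-\nabla F(z_k))+b_i+\xi_i$. For $i\in\mathcal W_k$,
$$\|\nabla F(x_i)-\nabla F(z_k)\|^2\le2\beta^2\|v_i\|^2+4\beta^2\eta^2H\sum_{l\in\mathcal W_k}\|D_l\|^2.$$
The window $\mathcal W_k$ is deterministic, and a sum over an interval in it is a difference of two partial sums. Doob's $L^2$ maximal inequality, applied to each coordinate, therefore yields
$$\sum_j\mathbb E\max_{\mathcal I\subseteq\mathcal W_k}\Big|\sum_{i\in\mathcal I}\xi_{i,j}\Big|^2\le16\,|\mathcal W_k|\,\alpha\sigma^2.$$
For the other terms we use Cauchy–Schwarz, $|\mathcal W_k|\le4H$ and Lemma 2. The result is
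$$\beta\,\mathbb E\psi_k^2\lesssim\sum_{i\in\mathcal W_k}\Big(\kappa^2\frac\beta H\mathbb E\|v_i\|^2+\kappa^3\eta\,\mathbb E\|D_i\|^2+\eta V+\beta\,\mathbb E\|e_i\|^2\Big).$$
Each $i$ belongs to at most $4H$ windows. Together with (16), this shows
$$\Psi\lesssim\kappa^2U+\kappa^3W+\kappa^2\Psi+E.\tag{18}$$

**Step 4: closing the estimates.** Insert the bound on $U$ from (16) into (17). For small enough $c_0$, the term $\kappa^2\Phi$ can be absorbed, leaving $\Phi+W\lesssim\Delta+\Psi/\kappa$. Then (16) and (18) give $\Psi\lesssim\kappa^2\Psi+\Delta+E$. Hence $\Psi\lesssim\Delta+E$, again for small enough $c_0$.

Fix such a $c_0$. Since $\kappa\ge c_0/2$, each of $\Phi$, $W$ and $U$ is at most an absolute constant times $\Delta+E$. Finally, smoothness and (9) give
$$\eta\sum_{k<K}\mathbb E\|m_k^\circ\odot\nabla F(x_k)\|^2\le2W+2\kappa U,\qquad\mathbb EF(x_k)-F^*\le2\Phi+U.$$
These inequalities imply (4) and (5). ∎

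### D. Proof of Theorem 3

Let $\lambda=1-\eta\beta$ and $M=\min\{L^2,\beta\Delta\}$. For $g>0$, define the Huber function
$$h_g(x)=\begin{cases}\frac\beta2\|x\|^2,&\|x\|\le g/\beta,\\ g\|x\|-\frac{g^2}{2\beta},&\text{otherwise.}\end{cases}$$
It is convex, $\beta$-smooth and $g$-Lipschitz. We give one instance for each term of the sum. In the first two, $d=1$ and the only weight is always protected.

**The optimization term.** Take $F=h_g$ with $g^2=\min\{M,\Delta/(2\eta K)\}$, no noise, and $x_0=g/\beta+\eta Kg$. The initial gap is $g^2/(2\beta)+\eta Kg^2\le\Delta$, and $\mathcal G(k)=g^2$ for all $k<K$.

**The noise term.** Take $F=h_L$, independent noise uniform on $\{\pm\sigma\}$, and $\beta x_0=\min\{\sigma,\sqrt{\beta\Delta}\}$. The initial gap is at most $\Delta/2$. All local iterates stay in $[-\sigma/\beta,\sigma/\beta]$, where $F$ is quadratic. Thus $x_{k+1}=\lambda x_k-\eta\xi_k$, and
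$$\mathcal G(k)=\lambda^{2k}\beta^2x_0^2+(1-\lambda^{2k})\frac{V_1}{2-\eta\beta}\ge\min\{M,V_1/2\}.$$

**The pruning term.** Let $n=A/J$ and $d=n+1$. Take $F(x)=h_L(x-\mu\mathbf 1)$ without noise. Initially one weight is inactive, and the others have the values $\mu(1-\lambda^{iJ})$ for $i=0,\dots,n-1$. Put
$$S=\beta^2\mu^2\sum_{i=0}^{n-1}\lambda^{2iJ},$$
and let $\mu>0$ be the largest value with $2S\le M$ and $\mu(1-\lambda^A)\le\delta$.

Initially $\beta^2\|x-\mu\mathbf 1\|^2=S+\beta^2\mu^2\le2S\le M$. So the gap is at most $\Delta/2$, and the run starts in the quadratic region. There, each iteration multiplies the distance of every active weight from $\mu$ by $\lambda$.

After $J$ iterations, protect all weights except the inactive one and the one with $i=n-1$, whose value is now $\mu(1-\lambda^A)$. The inactive weight has importance $\beta^2\mu^2$. Active weight $i$ has importance $\beta^2\mu^2\lambda^{2iJ}J^{-1}\sum_{l<J}\lambda^{2l}$. Since $J\ge2$, the inactive weight has strictly the largest importance, and weight $n-1$ has strictly the smallest.

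Take $t_j=1$. As $c\to0$, the objective in (1) tends to the mean importance over $\mathcal M$ (it is $0$ if $\mathcal M$ is empty). For small $c$, its unique maximizer therefore adds the inactive weight and prunes weight $n-1$. The new state is a permutation of the initial one, so the process repeats. Each pruned weight has value at most $\delta$ and age $A$ or $\infty$.

At every iteration, $\mathcal G(k)\ge\lambda^{2J}S\ge S/16$, because $\eta\beta J\le1$ and $(1-a)^{1/a}\ge1/4$ for $0<a\le1/2$. By the choice of $\mu$, either $S=M/2$, or $\mu(1-\lambda^A)=\delta$ and
$$S=\frac{\beta^2\delta^2(1+\lambda^A)}{(1-\lambda^A)(1-\lambda^{2J})}\ge\frac{\beta^2\delta^2}{\min\{1,\eta\beta A\}\cdot2\eta\beta J}=\frac{\delta^2}{2\eta J}\max\Big\{\beta,\frac1{\eta A}\Big\}.$$

For each of the three terms $X$, we now have an instance with $\mathcal G(k)\ge\frac1{32}\min\{M,X\}$ for all $k<K$. The largest term is at least a third of the sum, which proves the theorem. ∎

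### E. Proof of Corollary 1

**Upper bounds.** The clients are synchronized at iteration $K/2$. Apply Theorem 1 to the second half of the run, conditionally on the first half. Restarting the clock can only increase ages. Bounding the new initial gap by (5), we obtain
$$\overline{\mathcal G}\lesssim\frac{\Delta+\beta Q}{\eta K}+V+\frac1{\eta K}\sum_{k>K/2}\mathbb E\Pi(k)\tag{19}$$
whenever $\eta\beta K\ge1$. This condition and (2) hold for large $K$ with every choice of $\eta$ below. We have $V=O(\eta)$. By (6), $Q$ is $O(K^{1-\gamma})$, $O(\log K)$ or $O(1)$ for $\gamma<1$, $\gamma=1$ or $\gamma>1$, respectively.

For (a), all ages are at least $J$, so $\Pi(k)\le(\beta+1/(\eta J))\|e_k\|^2$. Then (19) becomes
$$\overline{\mathcal G}=O\Big(\frac{1+Q}{\eta K}+\eta+\frac{K^{-\gamma}}{\eta^2}\Big).$$
With $\eta=K^{-\min\{\gamma/3,1/2\}}$, each term is $O(\eta)$.

For (b), $\Pi(k)=\beta\|e_k\|^2$, so (19) is $O((1+Q)/(\eta K)+\eta)$. The right side of (4) has this form for every mask rule. Take $\eta=\sqrt{(1+\bar Q)/K}$, where $\bar Q=\delta^2\sum_{r\le K/J}r^{-\gamma}\ge Q$.

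For Table I, let $p_n=1/N$, $\eta=\sqrt{N/K}$ and $\gamma>1$. The first two terms of (19) are $O(1/\sqrt{NK}+N/K)$, which settles case (b). Case (a) adds $O(K^{1-\gamma}/N)$, and this is $O(1/\sqrt{NK})$ for $\gamma\ge3/2$.

**Lower bounds.** Fix any finite $L\ge\sigma$. If $\eta\beta J>1$, the noise instance of Appendix D, which places no condition on $J$, keeps $\overline{\mathcal G}$ bounded away from zero. Otherwise apply Theorem 3 with $\delta(K/J)^{-\gamma/2}$ in place of $\delta$, so that (6) holds.

With $A=J$, it gives
$$\overline{\mathcal G}=\Omega\Big(\min\Big\{1,\ \frac1{\eta K}+\eta+\frac{K^{-\gamma}}{\eta^2}\Big\}\Big)=\Omega\big(K^{-1/2}+K^{-\gamma/3}\big),$$
uniformly in $\eta$, by the AM–GM inequality. With any $A$, the same bound holds with $K^{-\gamma}/\eta$ as the last term, which gives $\Omega(K^{-1/2}+K^{-\gamma/2})$. ∎

### F. Proof of Theorem 4

All ages are at least $J\ge1/(2\eta\beta)$, so $\Pi(k)\le2\beta\|e_k\|^2$. Theorem 1 gives
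$$\sum_{k<K}\mathbb E\|q_k\|^2\lesssim Y:=\frac{\Delta+\beta Q}\eta+KV.$$

For $r\ge1$ and $k\in[rJ,(r+1)J)$, let $\hat g$ be the estimate used at iteration $rJ$, and put $\chi_k=\|\hat g-\nabla F(x_k)\|^2$. Then $\hat g-\nabla F(x_k)$ is the average of $\nabla F(x_i)-\nabla F(x_k)+b_i+\xi_i$ over $i\in[(r-1)J,rJ)$. For these $i$, (8) gives
$$x_k-x_i=-\eta\sum_{l=i}^{k-1}\big(q_l+m_l\odot b_l+m_l\odot\xi_l\big)-e_{rJ}.$$
Use smoothness, Lemma 2, orthogonality of the noise, $\eta\beta J\le1$ and $\alpha\sigma^2/J\le2V$. We obtain
$$\mathbb E\chi_k\lesssim\frac1J\sum_{l=(r-1)J}^{(r+1)J-1}\mathbb E\|q_l\|^2+V+\beta^2\mathbb E\|e_{rJ}\|^2.$$
Since $J\beta^2\le\beta/\eta$, summation shows that $\sum_{k\ge J}\mathbb E(4\|q_k\|^2+6\chi_k)\le CY$ for an absolute constant $C$.

The full model is feasible in (7), so $\|m_k\odot\hat g\|^2-\nu\ge\theta(k)(\|\hat g\|^2-\nu)$. Also $\theta(k)\le1$ and $\|m_k\odot\hat g\|^2\le2\|q_k\|^2+2\chi_k$. Therefore
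$$\theta(k)\|\nabla F(x_k)\|^2\le2\theta(k)\|\hat g\|^2+2\chi_k\le4\|q_k\|^2+6\chi_k-2\nu+2\nu\theta(k).$$
Take expectations and sum over $J\le k<K$. The right side totals at most $CY-2\nu(K-J)+2\nu K_{\rm d}$. Because $2\nu(K-J)\ge\nu K\ge CKV$, this is at most $C(\Delta+\beta Q)/\eta+2\nu K_{\rm d}$. Dividing by $K_{\rm d}$ completes the proof. ∎
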